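# STABLE BANDITS AT SMALL SIGNIFICANCE LEVELS: SHARP LIMITS OF FREE INFERENCE WITH TWO GAUSSIAN ARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a stable bandit algorithm, the classical Wald interval is asymptotically correct at every fixed significance level. We determine how far this free inference extends to levels that shrink with the horizon $T$. We consider two Gaussian arms with known unit variance, and algorithms whose regret is at most $(2\kappa+o(1))\log T/\Delta$ uniformly over gaps $\Delta\in(0,1]$. We find the least asymptotic factor by which the worst-case error probability of a Wald endpoint can exceed its nominal level, over all levels $\alpha\ge T^{-\gamma}$.

The answer has a phase transition. For $\gamma<\kappa$ the factor is $1/(1-\sqrt{\gamma/\kappa})$, and a stable batched algorithm attains it. For $\gamma>\kappa$ it is a constant times $\log T$, and we identify the constant. In this second phase, algorithms that are stable along every sequence of instances are strictly suboptimal. At the optimal regret $\kappa=1$, their best factor is $\log T$, against $\frac12\log T$ in general. We also obtain the sharp constants for explore-then-commit strategies.

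## 1 INTRODUCTION

Data from a bandit experiment are often analyzed as if the sample sizes had been fixed in advance. The paper *Stable Batched Bandit: Optimal Regret with Free Inference* (Anonymous), henceforth SBB, justifies this practice for several elimination algorithms. Their pull counts concentrate, so their sample means are asymptotically normal. One of them is an explore-then-commit (ETC) strategy whose regret is within a factor of 4 of the ETC optimum.

A central limit theorem concerns a fixed significance level. Much smaller levels arise when an experiment is one of many and a Bonferroni correction is applied. What matters then is the ratio of the true error probability to the nominal one. We ask how small this ratio can be under logarithmic regret, and whether stable algorithms minimize it.

### 1.1 RELATED WORK

#### 1.1.1 REGRET OF BATCHED AND EXPLORE-THEN-COMMIT ALGORITHMS

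For two Gaussian arms, the optimal regret is asymptotically $2\log T/\Delta$ (Lai & Robbins, 1985). For small gaps, $\log(T\Delta^2)$ replaces $\log T$ (Lai, 1987). The optimum for ETC strategies is twice as large (Garivier et al., 2016). Perchet et al. (2016) and Gao et al. (2019) study the cost of batching. The first stage of our algorithm adapts the threshold of Garivier et al. (2016) and oversamples the leading arm, as in Jin et al. (2021).

#### 1.1.2 ACCURACY OF CLASSICAL INFERENCE WITH BANDIT DATA

Sample means from batched bandits need not be asymptotically normal (Zhang et al., 2020). Stability restores normality (Lai & Wei, 1982; Khamaru & Zhang, 2024), although it is incompatible with minimax-optimal regret (Chen & Lu, 2026).

Two recent papers are closest to ours. Wang et al. (2026) compute the bias of stable index algorithms, and find a distortion of order $1/\sqrt{\log T}$ in one-sided tests under UCB1. Halder et al. (2026) prove a Berry–Esseen bound for regularized EXP3. These results concern particular algorithms and additive errors. Ours concern relative errors at polynomially small levels, and optimize over all algorithms with a given regret.

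Error inflation under particular stopping boundaries is classical (Armitage et al., 1969; Siegmund, 1985). We borrow two tools from that literature: mixing likelihood ratios (Lai & Siegmund, 1977) and averaging coverage over the parameter (Woodroofe, 1986). We also randomize the final sample size, in the spirit of randomized selective inference (Tian & Taylor, 2018).

### 1.2 CONTRIBUTIONS

For two Gaussian arms with known variance, our results can be summarized as follows.

*Regret within a factor $\kappa$ of optimal allows bounded error inflation at levels $T^{-\gamma}$ exactly when $\gamma<\kappa$.*

- In Section 3.1 we find the least inflation for $\gamma<\kappa$.
- In Section 3.2 we find the least inflation for $\gamma>\kappa$, with and without a uniform stability requirement. We also show that the stable ETC strategy of SBB has inflation at least of order $(\log T)^{3/2}/\sqrt{\log\log T}$ when $\gamma>2$.
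- In Section 3.3 we give a batched algorithm that, suitably tuned, attains each optimal constant.

## 2 PROBLEM SET UP

The $j$th pull of arm $a\in\{1,2\}$ returns $X_{a,j}\sim\mathcal N(\mu_a,1)$, and all rewards are independent. Write $\bar X_{a,j}$ for the mean of the first $j$ rewards of arm $a$. An algorithm knows $T$, may randomize, and pulls each arm at least once. Let $n_{a,T}$ be its number of pulls of arm $a$, and put

$$\bar\mu_{a,T}=\bar X_{a,n_{a,T}},\qquad Z_a=\sqrt{n_{a,T}}\,(\bar\mu_{a,T}-\mu_a),\qquad \Delta=|\mu_1-\mu_2|,\qquad L=\log T.$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and define $z_\alpha$ by $\bar\Phi(z_\alpha)=\alpha$. All limits are as $T\to\infty$ with $\kappa$ and $\gamma$ fixed.

**Regret:** The regret $\mathbb R_T$ is $\Delta$ times the expected number of pulls of the worse arm. An algorithm has *regret factor* $\kappa$ if

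$$\mathbb R_T\le(\kappa+o(1))\,\frac{2L}{\Delta}\quad\text{uniformly over all }\mu\text{ with }0<\Delta\le1. \tag{1}$$

An *ETC strategy* alternates between the arms until a stopping time at which both have equally many pulls, and then plays a single arm. We set $\nu=1$ for the class of all algorithms and $\nu=2$ for the class of ETC strategies. The optimal regret factor in class $\nu$ is $\nu$. The regret bound of SBB corresponds to $\kappa=8$.

**Stability:** An algorithm is *stable* if, for each fixed $\mu$ and each arm, there are non-random $n_a^*\to\infty$ with $n_{a,T}/n_a^*\to1$ in probability. It is *uniformly stable* if this holds along every sequence of instances $\mu=\mu(T)$.

**Goal:** Each endpoint of the Wald interval $\bar\mu_{a,T}\pm z_\alpha/\sqrt{n_{a,T}}$ has nominal error $\alpha$. Subject to (1), we minimize the *inflation*

$$\Lambda_\gamma=\sup_{\mu\in\mathbb R^2}\ \max_{a}\ \sup_{T^{-\gamma}\le\alpha\le1/2}\ \frac{\max\{\mathbb P_\mu(Z_a>z_\alpha),\ \mathbb P_\mu(Z_a<-z_\alpha)\}}{\alpha}.$$

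## 3 MAIN RESULTS

### 3.1 LEVELS ABOVE $T^{-\kappa}$: STABILITY IS OPTIMAL

**Theorem 1** *Let $\kappa\ge1$ and $0<\gamma<\kappa$. Every algorithm with regret factor $\kappa$ satisfies*

$$\liminf_{T\to\infty}\Lambda_\gamma\ \ge\ \frac1{1-\sqrt{\gamma/\kappa}}. \tag{2}$$

*There is a uniformly stable algorithm with regret factor $\kappa$ for which $\Lambda_\gamma$ converges to this bound for every $\gamma<\kappa$. If $\kappa\ge2$, it can be taken to be an ETC strategy.*

See Sections 4.2 and A.2 for the proof.

**The factor of 4:** Taking $\kappa=2$ gives a uniformly stable ETC strategy with the optimal regret $(4+o(1))\log T/\Delta$. Stability therefore does not require the factor of 4 in SBB. Extra regret does buy accuracy in the tails. For levels down to $1/T$, the least inflation is about $3.41$ at $\kappa=2$ and about $1.55$ at $\kappa=8$.

### 3.2 LEVELS BELOW $T^{-\kappa}$: UNIFORM STABILITY HAS A PRICE

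For $\gamma>\kappa\ge1$, let $c_{\rm all}(\kappa,\gamma)$ be the least $c>0$ such that

$$\int_0^1\min\{t\,e^{u(1-t)/c},\ \gamma\}\,du\le\kappa\quad\text{for all }t\in(0,1). \tag{3}$$

Let $c_{\rm st}(\kappa)$ be the least $c>0$ such that

$$t\,e^{(1-t)/c}\le\kappa\quad\text{for all }t\in(0,1). \tag{4}$$

Both exist, since the conditions are closed in $c$, hold at $c=1$, and fail for small $c$. Maximizing over $t$ shows that $c_{\rm st}(\kappa)$ is the root in $(0,1]$ of $c\,e^{1/c-1}=\kappa$.

**Theorem 2** *Let $\nu\in\{1,2\}$ and $\gamma>\kappa\ge\nu$. Consider the algorithms in class $\nu$ with regret factor $\kappa$.*

*(a) Each of them has $\liminf\Lambda_\gamma/\log T\ge c_{\rm all}(\kappa/\nu,\gamma/\nu)$. For one of them, which is stable, the ratio converges to this bound.*

*(b) Each uniformly stable one has $\liminf\Lambda_\gamma/\log T\ge c_{\rm st}(\kappa/\nu)$. For one uniformly stable algorithm among them, the ratio converges to this bound.*

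See Sections 4.1 and A.2 for the proof. The next two results are proved in Section A.3.

**Corollary 1** *We have $c_{\rm all}(1,\gamma)=\frac12$ for every $\gamma>1$, while $c_{\rm st}(1)=1$. For $\gamma>\kappa>1$ we have $c_{\rm all}(\kappa,\gamma)<c_{\rm st}(\kappa)$, and $c_{\rm all}(\kappa,\gamma)\to0$ as $\gamma\downarrow\kappa$.*

Uniform stability thus doubles the least inflation at optimal regret, and can cost an arbitrarily large factor otherwise. Stability at each fixed instance costs nothing to first order.

**Corollary 2** *For $\gamma>2$, Algorithm 2 of SBB has $\Lambda_\gamma=\Omega\big((\log T)^{3/2}/\sqrt{\log\log T}\big)$.*

**Where the logarithm comes from:** Suppose an arm that trails by $\delta$ receives $2QL/\delta^2$ pulls. Its $z$-score against the hypothesis of a tie is then about $\sqrt{2QL}$, whatever $\delta$ is. A tied arm can imitate gaps on order $L$ different scales, so its errors accumulate at these $z$-scores. To limit the accumulation, an algorithm must spread $Q$ out. Regret constrains the mean of $Q$, whereas uniform stability forces $Q\le\kappa$ with high probability.

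**Two-sided error:** Theorem 2 also holds, with both constants halved, for the ratio $\mathbb P(|Z_a|>z_\alpha)/(2\alpha)$. The lower bounds carry over directly. For the upper bounds, our proof shows that the upper tail has inflation $o(\log T)$.

### 3.3 AN ALGORITHM THAT ATTAINS THE BOUNDS

The algorithm estimates the gap, chooses a target sample size for the losing arm, and perturbs that target at random.

A *plan* consists of Lipschitz functions $Q_1,Q_2:[0,1]\to(0,\infty)$ and continuous weights $\pi_1,\pi_2:[0,1]\to(0,1)$, not depending on $T$, such that

$$\pi_1+\pi_2=1,\qquad Q_i(t)\ge\nu t,\qquad \pi_1Q_1+\pi_2Q_2\le\kappa. \tag{5}$$

Set

$$\varepsilon=1/\lceil L^{0.1}\rceil,\quad w=\varepsilon^{1/2},\quad \eta=\varepsilon^{1/4},\quad A=2(1+\eta)L,\quad \Delta_0=\sqrt{L^{0.8}/T}.$$

Define the grid $n_1=1/\varepsilon$, $n_{j+1}=\lceil(1+\varepsilon)n_j\rceil$, and the functions

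$$b(n)=\sqrt{\frac{2(\nu+\varepsilon)\log(T/n)+\sqrt L}{n}},\qquad \ell(n)=\log\frac n{T-n},$$

$$t(\delta)=\frac{\max\{0,\log(T\delta^2)\}}L,\qquad m_i(\delta)=\min\Big\{\frac T2,\ \frac{A\,Q_i(t(\delta))}{\delta^2}\Big\}.$$

Here $\delta\in[0,1]$, with $t(0)=0$ and $m_i(0)=T/2$.

---

**Algorithm 1** Test, overrun and commit

**Inputs:** $T$, $\nu$ and a plan. Set $\omega=1/\varepsilon$ if $\nu=1$, and $\omega=1$ if $\nu=2$.

**Test:** For $n=n_1,n_2,\dots$, as long as $b(n)>\Delta_0$:

1. Bring both arms to at least $n$ pulls. The *leader* $a$ is the arm with the larger $\bar X_{a,n}$, and $a'$ is the other arm.
2. Bring the leader to $\omega n$ pulls, and set $D_n=\bar X_{a,\omega n}-\bar X_{a',n}$.
3. If $D_n\ge b(n)$, *stop*: call $a'$ the loser and set $\hat\delta=b(n)\wedge1$.

If the loop ends without a stop, call arm 2 the loser and set $\hat\delta=0$.

**Overrun:** Draw $i$ with probability $\pi_i(t(\hat\delta))$, and independently draw $U\sim\mathrm{Unif}[-w/2,w/2]$. Let $p$ be the loser's number of pulls so far, and set $k=\max\{m_i(\hat\delta),e^wp\}$. Let $M$ be the integer nearest to $\ell^{-1}(\ell(k)+U)$.

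**Commit:** Bring the loser to $M$ pulls and the other arm to $T-M$ pulls, alternating until one of these totals is reached.

---

**Theorem 3** *For any plan, Algorithm 1 is well defined for large $T$, belongs to class $\nu$, uses $O(L^{1.1})$ batches, and has regret factor $\kappa$. Moreover:*

*(a) It is stable if $Q_1(1)=Q_2(1)$, and uniformly stable if $Q_1=Q_2$.*

*(b) If $Q_1=Q_2\equiv\kappa$ and $\gamma<\kappa$, then $\limsup\Lambda_\gamma\le1/(1-\sqrt{\gamma/\kappa})$.*

*(c) Suppose that $c\ge0$ and that every interval $I\subset(-\infty,\log\gamma)$ satisfies*

$$\sum_i\int_0^1\pi_i(t)\,\mathbf 1\{\log Q_i(t)\in I\}\,dt\le c\,|I|. \tag{6}$$

*Then $\Lambda_\gamma\le(c+o(1))L$.*

See Section A.1 for the proof. At the critical value $\gamma=\kappa$, Theorem 1 forces $\Lambda_\gamma\to\infty$, while part (c) with the constant plan gives $\Lambda_\gamma=o(L)$.

## 4 PROOFS

This section proves the lower bounds. Put $h=4\sqrt{\log L}$ and

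$$\mathcal E_T=\{|\bar X_{a,j}-\mu_a|\le h/\sqrt j\ \text{ for all }j\le T\text{ and both }a\}.$$

The Gaussian maximal inequality bounds the probability of a violation by $2e^{-h^2/4}$ for each arm and each dyadic block of $j$. Hence $\mathbb P(\mathcal E_T^c)=O(L^{-3})$.

Fix an algorithm in class $\nu$ with regret factor $\kappa$. Let $\mathbb P_\delta$ denote the instance $\mu=(0,-\delta)$. Write $N=n_{2,T}$ and $W=-\sqrt N\,\bar\mu_{2,T}$, so that $Z_2=\delta\sqrt N-W$ under $\mathbb P_\delta$. The likelihood ratio of the data is

$$\frac{d\mathbb P_\delta}{d\mathbb P_0}=\frac{\varphi(W-\delta\sqrt N)}{\varphi(W)}. \tag{7}$$

For $t\in(0,1)$ set $\delta_t=T^{(t-1)/2}$. Under $\mathbb P_{\delta_t}$, define the normalized count $Y_T=N\delta_t^2/(2L)$. Our first lemma is the standard change-of-measure bound (Lai, 1987; Garivier et al., 2016).

**Lemma 1** *If $y<\nu t$, then $\mathbb P_{\delta_t}(Y_T\le y)\to0$.*

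**Proof.** Choose $\xi\in(0,1)$ with $(1+\xi)^2y<\nu t$, and put $\rho=(1+\xi)\delta_t$. If $\nu=1$, obtain $\mathbb P'$ by raising $\mu_2$ by $\rho$. If $\nu=2$, raise $\mu_2$ by $\rho/2$ and lower $\mu_1$ by $\rho/2$.

Under $\mathbb P'$, arm 1 is worse by $\xi\delta_t$. For large $T$, the event $\{Y_T\le y\}$ implies $n_{1,T}>T/2$. By (1) and Markov's inequality, its $\mathbb P'$-probability is $O(LT^{-t})$.

When $\nu=2$, this event is decided at the commitment time, when both arms have $N$ pulls, so we use the likelihood ratio at that time. In both cases, on $\{Y_T\le y\}\cap\mathcal E_T$,

$$\log\frac{d\mathbb P_{\delta_t}}{d\mathbb P'}\le\frac{\rho^2N}{2\nu}+\rho h\sqrt N\le\frac{(1+\xi)^2y}{\nu}L+o(L).$$

Thus $\mathbb P_{\delta_t}(Y_T\le y)\le O(L^{-3})+T^{(1+\xi)^2y/\nu-t+o(1)}\to0$. ∎

The next lemma limits the range of gaps that can produce similar values of $\delta\sqrt N$.

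**Lemma 2** *Let $2h\le q_0<q_1$, and put $z_0=q_0-h$ and $z_1=q_1+h$. If $\bar\Phi(z_1)\ge T^{-\gamma}$, then*

$$\int_0^\infty\mathbb P_\delta\big(q_0\le\delta\sqrt N\le q_1,\ |Z_2|\le h\big)\frac{d\delta}\delta\ \le\ \Big(1+\frac h{q_0}\Big)\Lambda_\gamma\Big(\log\frac{z_1}{z_0}+\frac1{z_1^2}\Big).$$

**Proof.** On the event in the integrand, $z_0\le W\le z_1$ and $W\le(1+h/q_0)\delta\sqrt N$. Apply (7), exchange the integrals, and substitute $v=\delta\sqrt N$. The left side is then at most

$$\Big(1+\frac h{q_0}\Big)\,\mathbb E_0\,\frac{\mathbf 1\{z_0\le W\le z_1\}}{W\varphi(W)}.$$

Let $g(u)$ equal $0$ for $u<z_0$, equal $1/(u\varphi(u))$ on $[z_0,z_1]$, and remain constant after $z_1$. Since $z_0\ge1$, it is nondecreasing. Under $\mathbb P_0$ we have $W=-Z_2$, so

$$\mathbb E_0\,g(W)=\int_{[z_0,z_1]}\mathbb P_0(W\ge u)\,dg(u)\le\Lambda_\gamma\int g\varphi=\Lambda_\gamma\Big(\log\frac{z_1}{z_0}+\frac{\bar\Phi(z_1)}{z_1\varphi(z_1)}\Big).$$

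The bound $\bar\Phi(z)\le\varphi(z)/z$ finishes the proof. ∎

**A limiting distribution:** Fix $t_0\in(0,1)$. Draw $t$ uniformly from $(t_0,1)$ and run the algorithm under $\mathbb P_{\delta_t}$. By (1), $\mathbb EY_T\le\kappa+o(1)$, so $(Y_T)$ is tight.

Suppose that $\Lambda_\gamma\le(c+o(1))L$ along a subsequence. Pass to a further subsequence on which $Y_T$ converges in law to some $Y$. Fatou's lemma and Lemma 1 give

$$\mathbb EY\le\kappa,\qquad Y\ge\nu t_0\ \text{ almost surely}. \tag{8}$$

Note that $d\delta_t/\delta_t=(L/2)\,dt$ and $z_{T^{-\gamma}}^2\sim2\gamma L$. Lemma 2 with $q_j=\sqrt{2y_jL}$ therefore gives

$$\mathbb P(y_0<Y<y_1)\le\frac c{1-t_0}\log\frac{y_1}{y_0}\qquad\text{for }0<y_0<y_1<\gamma. \tag{9}$$

### 4.1 LOWER BOUNDS IN THEOREM 2

Take any finite $c>\liminf\Lambda_\gamma/L$ and any $t_0\in(0,1)$, and put $s=(1-t_0)/c$. By (8) and (9),

$$\mathbb P(Y<y)\le\frac1s\log\frac y{\nu t_0}\qquad\text{for }\nu t_0\le y<\gamma. \tag{10}$$

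CASE 1: ANY ALGORITHM IN THE CLASS. By (10), $Y$ stochastically dominates $\min\{\nu t_0e^{us},\gamma\}$ with $u$ uniform on $[0,1]$. Hence

$$\int_0^1\min\{\nu t_0e^{us},\gamma\}\,du\le\mathbb EY\le\kappa.$$

Since $t_0$ was arbitrary, $c\ge c_{\rm all}(\kappa/\nu,\gamma/\nu)$.

CASE 2: UNIFORMLY STABLE ALGORITHMS. For each fixed $t$, there are non-random $y_T$ with $Y_T/y_T\to1$ in $\mathbb P_{\delta_t}$-probability. The bound (1) forces $\limsup y_T\le\kappa$. Dominated convergence in $t$ then gives $Y\le\kappa$ almost surely. Letting $y\downarrow\kappa$ in (10) yields $\nu t_0e^s\le\kappa$. Since $t_0$ was arbitrary, $c\ge c_{\rm st}(\kappa/\nu)$. ∎

### 4.2 LOWER BOUND IN THEOREM 1

We may assume that $\Lambda_\gamma$ has a finite lower limit, and work along a subsequence that attains it. Construct $Y$ as above with $\nu=1$, $t_0=1/2$ and $c=0$. By (8) and (9), $Y\ge\gamma$ almost surely.

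Fix $0<\gamma'<\gamma''<\gamma$ and put $z=\sqrt{2\gamma'L}$. Let $g(\theta)=1/\theta$ on $[T^{-1/4}/L,\,2]$ and $g=0$ elsewhere. Then

$$J:=\int g(\theta)\,\mathbb P_\theta(Z_2<-z)\,d\theta\le(1+o(1))\,\Lambda_\gamma\,\bar\Phi(z)\,\frac L4. \tag{11}$$

Apply (7) and substitute $u=W-\theta\sqrt N$. Then use $\int_{\mathbb R}(d\mathbb P_\delta/d\mathbb P_0)\,d\delta=1/(\sqrt N\varphi(W))$ to obtain

$$J=\int_{\mathbb R}\mathbb E_\delta\Big[\int_z^\infty g\Big(\frac{W-u}{\sqrt N}\Big)\varphi(u)\,du\Big]d\delta.$$

Restrict this integral to $\delta\in[T^{-1/4},1]$, to $u\in[z,z+1]$, and to the event $\{|Z_2|\le h,\ Y_T>\gamma''\}$. Uniformly on this range,

$$\frac{W-u}{\sqrt N}=\delta\Big(1-\sqrt{\gamma'/Y_T}+o(1)\Big),$$

which lies in the support of $g$. Also $\int_z^{z+1}\varphi\sim\bar\Phi(z)$. Therefore

$$J\ge\bar\Phi(z)\,\frac L4\Big(\mathbb E\,\frac{\mathbf 1\{Y_T>\gamma''\}}{1-\sqrt{\gamma'/Y_T}}-o(1)\Big).$$

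Compare this with (11) and pass to the limit. The function $y\mapsto\sum_{j\ge0}(\gamma'/y)^{j/2}$ is convex and decreasing for $y>\gamma'$, so Jensen's inequality gives

$$\liminf\Lambda_\gamma\ge\mathbb E\,\frac1{1-\sqrt{\gamma'/Y}}\ge\frac1{1-\sqrt{\gamma'/\kappa}}.$$

Letting $\gamma'\uparrow\gamma$ proves (2). ∎

## 5 DISCUSSION

For two Gaussian arms, the leading constant in the regret determines how far into the tails classical inference can be trusted. Above level $T^{-\kappa}$, uniformly stable algorithms are optimal. Below it, an algorithm does better by randomizing between two distinct sample sizes when the gap is polynomially small.

Our lower bounds use the uniformity in (1), since they involve gaps that shrink with $T$. We have not treated estimated variances, non-Gaussian rewards or more than two arms. We also leave open the exact rate at $\gamma=\kappa$ and the sharp constant for total two-sided error when $\gamma<\kappa$.

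## A PROOFS OF THE UPPER BOUNDS AND COROLLARIES

Throughout, $T$ is large. Error terms are uniform in $\mu$, and their constants may depend on the plan and on $\gamma$.

### A.1 PROOF OF THEOREM 3

**Feasibility:** Suppose that $n\le T$ and $b(n)\ge\delta$ for some $\delta\in[\Delta_0,1]$. Treating $n\ge\delta^{-2}$ and $n<\delta^{-2}$ separately gives

$$n\delta^2\le2(\nu+\varepsilon)\,t(\delta)L+\sqrt L. \tag{12}$$

Taking $\delta=\Delta_0$ shows that every inspected grid point is $O(TL^{-0.3})$. The test therefore uses $O(TL^{-0.2})$ pulls and $O(L/\varepsilon)$ batches, and $k\le T/2$.

Shifting $\ell(k)$ by at most $w/2$ changes both $k$ and $T-k$ by a factor of at most $e^{w/2}$. So both final totals are at least the numbers of pulls already made, and both are $\Omega(L)$. When $\nu=2$, the algorithm is an ETC strategy.

Each $Q_i$ is bounded away from zero and satisfies $Q_i(t)\ge\nu t$. Since $w+\varepsilon+L^{-1/2}=o(\eta)$, (12) also shows that a stop at grid point $n$ satisfies

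$$e^wn\le m_i(\hat\delta)\quad\text{for }i=1,2. \tag{13}$$

**Accuracy of the test:** Put $V_a=\ell(k)$ if $a$ is the loser, and $V_a=-\ell(k)$ otherwise. Almost surely, $n_{a,T}$ is the integer nearest to $\ell^{-1}(V_a\pm U)$, with the plus sign for the loser. Define

$$f_i(x)=\operatorname{sign}(x)\,\ell\big(m_i(|x|\wedge1)\big),\qquad \tilde\pi_i(x)=\pi_i\big(t(|x|\wedge1)\big).$$

Thus $f_i(x)$ is the target value of $\ell$ for an arm that trails by $x$.

**Lemma 3** *Suppose there are numbers $x_1,x_2$ such that every running mean used by the test satisfies $|\bar X_{a,j}-x_a|\le2h/\sqrt j$. Then, for each arm $a$ and with $x=x_{a'}-x_a$,*

$$V_a=f_i(x)+O(\varepsilon),\qquad \pi_i(t(\hat\delta))=(1+o(1))\,\tilde\pi_i(x).$$

*If the test stops, then also $\hat\delta=(1+O(\varepsilon))(|x|\wedge1)$.*

**Proof.** The arm with the smaller $x_a$ can lead at $n$ only if $|x|\le4h/\sqrt n$. Whichever arm leads, it follows that

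$$\big|D_n-|x|\big|\le12h/\sqrt n\le\varepsilon b(n),$$

where the last step uses $b(n)\sqrt n\ge L^{1/4}$. Continuing at $n$ therefore implies $|x|\le(1+\varepsilon)b(n)$. Stopping at $n$ implies that $|x|\ge(1-\varepsilon)b(n)$, and hence that the loser has the smaller $x_a$.

Successive values of $b$ have ratio $1+O(\varepsilon)$, and $b(n_1)>2$. This proves the claim about $\hat\delta$.

After a stop at $n$, the loser can have led only at points $n'\le16h^2/x^2\le\varepsilon n$. So $p=n$, and $k=m_i(\hat\delta)$ by (13). Now $\log m_i$ is Lipschitz in $\log\delta$, and $\ell(m)$ is Lipschitz in $\log m$ for $m\le T/2$. This gives the claim about $V_a$.

If there is no stop, then $|x|\le2\Delta_0$. In that case $k=m_i(|x|)=T/2$, so $V_a=f_i(x)=0$.

In both cases $t(\hat\delta)=t(|x|\wedge1)+o(1)$. The claim about $\pi_i$ follows because $\pi_i$ is continuous and positive. ∎

**Proof of part (a):** On $\mathcal E_T$, Lemma 3 applies with $x_a=\mu_a$. It gives $\ell(n_{a,T})=f_i(\mu_{a'}-\mu_a)+o(1)$, and hence

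$$n_{a,T}=(1+o(1))\,\ell^{-1}\big(f_i(\mu_{a'}-\mu_a)\big).$$

If $Q_1=Q_2$, the target on the right is non-random, which proves uniform stability. At a fixed instance, either $\Delta=0$ and both targets are $T/2$, or $t(\Delta\wedge1)\to1$. So $Q_1(1)=Q_2(1)$ suffices for stability.

**Regret bound:** If $\Delta\le2\Delta_0$, then $T=o(L)/\Delta^2$ and (1) is immediate. Assume $2\Delta_0<\Delta\le1$.

Let $2\le K\le\Delta/\Delta_0$, and let $n$ be the last grid point with $b(n)>\Delta/K$. Then $b(n)\le1.1\Delta/K\le0.55\Delta$ and $n\Delta^2\ge\sqrt L\,K^2/1.21$. The event $\hat\delta\le\Delta/K$ requires the test to continue at $n$. For that, either the worse arm leads, or the better arm leads and $D_n<0.55\Delta$. Gaussian tail bounds give

$$\mathbb P(\hat\delta\le\Delta/K)\le2e^{-n\Delta^2/20}\le2e^{-\sqrt LK^2/25}. \tag{14}$$

Since $n_j-n_{j-1}\ge\varepsilon n_j/2$, with $n_0=0$, comparison with an integral gives

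$$\sum_jn_je^{-n_j\Delta^2/4}\le\frac8{\varepsilon\Delta^2}. \tag{15}$$

We split the expected number of pulls of the worse arm into three parts.

1. *No stop.* By (14) with $K=\Delta/\Delta_0$, this contributes at most $T/K^2=o(L)/\Delta^2$.

2. *A stop at which the better arm loses.* At grid point $n$, this has probability at most
$$\exp\Big(-\frac{n(b(n)+\Delta)^2}{2(1+1/\omega)}\Big)\le\frac nT\,e^{-n\Delta^2/4}.$$
By (15), the contribution is $o(L)/\Delta^2$.

3. *A stop at which the worse arm loses.* Its count is at most $e^{w/2}k+1$. By (13), $k\le m_i(\hat\delta)+e^wp'$, where $p'$ is the sum of $\omega n$ over the grid points at which it led. By (15), $\mathbb Ep'=o(L)/\Delta^2$. By (5), the average of $m_i(\hat\delta)$ over $i$ is at most $\kappa A/\hat\delta^2$.

It remains to check that $\mathbb E[(\Delta/\hat\delta)^2;\ \text{stop}]\le1+o(1)$. On $\mathcal E_T$, the ratio $\Delta/\hat\delta$ is $1+O(\varepsilon)$ by Lemma 3. Off $\mathcal E_T$, ratios below 2 contribute $O(L^{-3})$, and larger ratios contribute $o(1)$ by (14). This proves (1).

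**The density of the Wald statistic:** Fix an arm $a$ and put $\theta=\mu_{a'}-\mu_a$. For each possible total $n$, let $\lambda_n=\ell(n+\frac12)-\ell(n-\frac12)$. Then $\lambda_n=O(1/L)$ and $\sum_n\lambda_n\le2L$.

**Lemma 4** *$Z_a$ has a density $r(y)\varphi(y)$ with $r\le2L/w$. With $x_n=\theta-y/\sqrt n$ and a constant $C$,*

$$r(y)\le o(1)+\frac{1+o(1)}w\sum_{i,n}\lambda_n\,\tilde\pi_i(x_n)\,\mathbf 1\Big\{|\ell(n)-f_i(x_n)|\le\frac w2+C\varepsilon\Big\}. \tag{16}$$

**Proof.** The variable $Z_{a,n}=\sqrt n(\bar X_{a,n}-\mu_a)$ is standard normal. So $Z_a$ has density $r\varphi$, where

$$r(y)=\sum_n\mathbb P(n_{a,T}=n\mid Z_{a,n}=y).$$

Given all the rewards and $i$, the probability over $U$ that $n_{a,T}=n$ is at most $\lambda_n/w$. This proves $r\le2L/w$.

Let $G_n$ be the event that $|\bar X_{a,j}-\bar X_{a,n}|\le2h/\sqrt j$ for all $j\le n$, and that $|\bar X_{a',j}-\mu_{a'}|\le2h/\sqrt j$ for all $j\le T$. This event contains $\mathcal E_T$. It is independent of $Z_{a,n}$, because Gaussian residuals are independent of their sample mean. The events $G_n^c$ therefore contribute $O(L^{-3})\cdot2L/w=o(1)$ to $r(y)$.

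On $\{n_{a,T}=n\}$, the test has used at most $n$ rewards of arm $a$. If $G_n$ also holds, Lemma 3 applies with centers $\mu_a+y/\sqrt n$ and $\mu_{a'}$, whose difference is $x_n$. Moreover $|\ell(n)-V_a|\le w/2+\lambda_n$. Averaging over $U$ and $i$ gives (16). ∎

Since $\bar\Phi(z+1)\le e^{-z}\bar\Phi(z)$, the bound $r\le2L/w$ yields

$$\mathbb P\big(|Z_a|>\sqrt{2\gamma L}+1\big)=o(T^{-\gamma}).$$

Consequently $\Lambda_\gamma\le o(1)+\sup r(y)$, where the supremum is over $\mu$, $a$ and $|y|\le\sqrt{2\gamma L}+1$. We fix such a $y$ from now on.

**Proof of part (b):** Put $q=\sqrt{\kappa A}$ and $f=f_1=f_2$, and let

$$\sigma(v)=\ell^{-1}(v)^{-1/2}=\sqrt{(1+e^{-v})/T}.$$

Direct differentiation shows that $\log|\sigma'|$ is 1-Lipschitz.

The function $\sigma\circ f$ is $(1/q)$-Lipschitz. Indeed, for $x\ge0$ it equals $\max\{\sqrt{2/T},(x\wedge1)/q\}$. For $x<0$, wherever it is not locally constant, it equals $(T-m)^{-1/2}$ with $m=q^2/x^2\le T/2$. Its derivative there has absolute value $(m/(T-m))^{3/2}/q\le1/q$.

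Let $F(v)=v-f(\theta-y\sigma(v))$, so that $F(\ell(n))=\ell(n)-f(x_n)$. This function is continuous and piecewise smooth. By the chain rule,

$$|F'(v)-1|\le\frac{|y|}q\cdot\frac{|\sigma'(v)|}{|\sigma'(v-F(v))|}\le\frac{|y|}q\,e^{|F(v)|}.$$

Hence $F'\ge1-\sqrt{\gamma/\kappa}-o(1)>0$ wherever $|F|\le w$. It follows that $F$ can pass through the band $|F|\le w/2+C\varepsilon$ only upward, and only once. The set of $v$ in this band is thus an interval of length at most

$$\frac{w+2C\varepsilon}{1-\sqrt{\gamma/\kappa}-o(1)}.$$

The corresponding $\lambda_n$ sum to at most this length plus $O(1/L)$. Since $\varepsilon+1/L=o(w)$, part (b) follows from (16).

**Proof of part (c):** In (16), any set of $n$ with total $\lambda$-mass $O(\log L)$ contributes $O(\log L)/w=o(L)$. We may therefore discard all $n$ for which $m=\min\{n,T-n\}$ lies outside $[L^2,T/L]$.

Consider a remaining nonzero term. Neither the cap at $T/2$ nor the truncation of $|x_n|$ at 1 is active, so

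$$|x_n|\sqrt m\asymp\sqrt L,\qquad\Big|\log\frac{m\,x_n^2}{A\,Q_i(t(|x_n|))}\Big|\le\frac w2+O(\varepsilon). \tag{17}$$

Also, $x_n>0$ exactly when $n<T/2$.

CASE 1: $n>T/2$. Here $|x_n|=\Omega(L/\sqrt T)$, while $|y|/\sqrt n=O(\sqrt{L/T})$. So $|x_n|\sim|\theta|$ and $m\asymp L/\theta^2$. These $n$ have $\lambda$-mass $O(1)$.

CASE 2: $n<T/2$ AND $|\theta|\sqrt n\ge1$. By (17), $|\theta|\sqrt n=|x_n\sqrt n+y|=O(\sqrt L)$. These $n$ have $\lambda$-mass $O(\log L)$.

CASE 3: $n<T/2$ AND $|\theta|\sqrt n<1$. Now $x_n\sqrt n=-y+O(1)$. This case therefore occurs only when $y<0$ and $|y|\asymp\sqrt L$.

Put $t_n=1-(\log n)/L$. Then $t(x_n)=t_n+O(\log L/L)$ and $\lambda_n=(1+o(1))L(t_n-t_{n+1})$. By (17), every $t\in[t_{n+1},t_n]$ satisfies $\log Q_i(t)\in I$, where $I$ is an interval of length $w+O(\varepsilon)$ centered at $\log(y^2/A)$. Since $w=o(\eta)$, the interval $I$ lies below $\log\gamma$. By (6), these terms contribute at most

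$$\frac{(1+o(1))L}w\sum_i\int_0^1\pi_i(t)\,\mathbf 1\{\log Q_i(t)\in I\}\,dt\le(c+o(1))L.$$

This proves part (c). It also shows that $r(y)=o(L)$ when $y\ge0$. ∎

### A.2 UPPER BOUNDS IN THEOREMS 1 AND 2

**Theorem 1:** Take $Q_1=Q_2\equiv\kappa$ and $\pi_i\equiv\frac12$, and apply parts (a) and (b) of Theorem 3.

**Theorem 2(b):** Let $c=c_{\rm st}(\kappa/\nu)$. Take $Q_1(t)=Q_2(t)=\kappa e^{-(1-t)/c}$ and $\pi_i\equiv\frac12$. Condition (4) gives (5). Since $\log Q_i$ has slope $1/c$, condition (6) holds. Apply parts (a) and (c) of Theorem 3.

**Theorem 2(a):** Let $c=c_{\rm all}(\kappa/\nu,\gamma/\nu)$. For $s>0$, define $u(s)$ by

$$\int_{u(s)}^{u(s)+s}\big(\min\{e^v,\gamma\}-\kappa\big)\,dv=0. \tag{18}$$

As a function of its lower endpoint, the integral is negative up to $\log\kappa-s$, positive from $\log\kappa$ on, and has positive derivative in between. So $u(s)$ is unique, is continuously differentiable, and satisfies $u(s)<\log\kappa<u(s)+s$. For small $s$ we have $e^{u(s)}=\kappa s/(e^s-1)$. Thus $u$ extends smoothly to $s=0$, with $u(0)=\log\kappa$ and $u'(0)=-\frac12$.

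With $s=(1-t)/c$, set

$$Q_1(t)=e^{u(s)},\quad Q_2(t)=\min\{e^{u(s)+s},\gamma\},\quad \pi_1(t)=-u'(s),\quad \pi_2(t)=1+u'(s).$$

Differentiating (18) gives $\pi_1Q_1+\pi_2Q_2=\kappa$. Since $Q_1<\kappa<Q_2$ for $s>0$, both weights lie in $(0,1)$. In particular, both $Q_i$ are Lipschitz.

By (3), the integral in (18) is nonpositive when its lower endpoint is $\log(\nu t)$. Hence $Q_1(t)\ge\nu t$, and (5) holds.

Finally, $\pi_1\,dt=c\,|du|$ and $\pi_2\,dt=c\,|d(u+s)|$. The function $u$ moves monotonically down from $\log\kappa$, and $u+s$ moves monotonically up from it. Each point below $\log\gamma$, other than $\log\kappa$, is thus covered at most once, which gives (6). Since $Q_1(1)=Q_2(1)$, parts (a) and (c) of Theorem 3 complete the proof. ∎

### A.3 PROOFS OF COROLLARIES 1 AND 2

**Corollary 1:** The equation $ce^{1/c-1}=1$ gives $c_{\rm st}(1)=1$.

Put $s=(1-t)/c$. The integral in (3) is at most $(1-cs)(e^s-1)/s$, with equality for small $s$. For $c=\frac12$ this expression is at most 1, because

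$$\frac s{e^s-1}+\frac s2=\frac s2\coth\frac s2\ge1.$$

For $c<\frac12$ it equals $1+(\frac12-c)s+O(s^2)$, which exceeds 1 for small $s$. So $c_{\rm all}(1,\gamma)=\frac12$.

Now let $\kappa>1$. At $c=c_{\rm st}(\kappa)$, the integral in (3) is strictly below $\kappa$ for every $t\in[0,1]$. By compactness, a slightly smaller $c$ also satisfies (3).

For any fixed $c>0$, the integral with $\gamma=\kappa$ is likewise strictly below $\kappa$, uniformly in $t$. It is 1-Lipschitz in $\gamma$, so (3) holds at this $c$ once $\gamma$ is close enough to $\kappa$. ∎

**Corollary 2:** Algorithm 2 of SBB alternates until the first $n$ with $|\bar X_{1,n}-\bar X_{2,n}|>2\sqrt{L/n}$, and then commits to the leader. Let $\delta\in[T^{-1/4},1]$. Under $\mathbb P_\delta$ and on $\mathcal E_T$, the difference of the means is within $2h/\sqrt n$ of $\delta$ for every $n$. So the algorithm commits to arm 1, and

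$$2\sqrt L-2h\le\delta\sqrt N\le2\sqrt L+2h+1.$$

Since $\gamma>2$, Lemma 2 applies with these two bounds as $q_0$ and $q_1$. It gives

$$(1-o(1))\,\frac L4\le\Lambda_\gamma\cdot O\big(h/\sqrt L\big).$$

Substituting $h=4\sqrt{\log L}$ proves the claim. ∎
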